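# On independence and optimal rates in stochastic programs with random technology matrix and complete integer recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a two-stage stochastic program with complete mixed-integer recourse, rational recourse matrices and a compact first-stage set can be solved from $n$ observations. The data are supposed to split into independent blocks, whose empirical measures are recombined as independent factors.

Let the right-hand side and the technology matrix be independent, each nondegenerate normal or with a bounded, compactly supported density. Then, for almost every first-stage cost vector, recombination has expected optimality gap $O(1/n)$, the rate known from continuous recourse. Under growth and nondegeneracy conditions, the sample average approximation of the same problem has a gap of order at least $n^{-2/3}$.

More generally, under quadratic growth and a moment condition, the gap is $O(n^{-2/(4-\theta_1-\theta_2)})$. Here $\theta_1,\theta_2\in[0,1]$ are Hölder orders with which two different blocks spread their mass across the jumps of the second-stage value function. The exponent is sharp in a local minimax sense. For bounded technology matrices, and without density or growth conditions, the gap at every instance is at most four times the local minimax gap for a logarithmically smaller sample, plus $O(\log n/n)$.

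*Keywords:* Stochastic integer programming; Random technology matrix; Stability; Rates of convergence; U-processes; Minimax bounds

## 1. Introduction

Let $z$ be a random vector in $\mathbb R^s$ and $A$ a random $s\times m$ matrix, with joint distribution $\mu$. We are concerned with the two-stage stochastic integer program

$$\mathrm P(\mu)\qquad \min\{F(x,\mu):=c^{\mathrm T}x+f(x)+Q(x,\mu):\ x\in C\},$$

where

$$Q(x,\mu)=\int\Phi(z-Ax)\,\mu(\mathrm d(z,A))$$

and

$$\Phi(b)=\min\{q^{\mathrm T}y+q'^{\mathrm T}y':\ Wy+W'y'=b,\ y\in\mathbb Z_+^{\bar s},\ y'\in\mathbb R_+^{s'}\}.\tag{1.1}$$

Throughout, $f$ is continuous, $C\subset\mathbb R^m$ is nonempty and compact, and $W,W'$ are rational. No convexity is required, and $C$ may involve integer restrictions. We write $\varphi(\mu)$ for the optimal value and $\Delta(x)=F(x,\mu)-\varphi(\mu)$ for the *optimality gap* of $x\in C$.

When $\mu$ is known only through $n$ observations, one usually replaces it by their empirical measure. This is the sample average approximation (SAA). Suppose, however, that

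$$(z,A)=\xi_1+\dots+\xi_K,\qquad \xi_k=(z_k,A_k),$$

with independent *blocks* $\xi_k$ having distributions $\mu_k$, and that $n$ independent copies of $(\xi_1,\dots,\xi_K)$ are observed. Typically the blocks are groups of entries of $(z,A)$ padded with zeros, the basic case being $\xi_1=(z,0)$, $\xi_2=(0,A)$. The choice $K=1$ is always possible. With $\hat\mu_k$ the empirical measure of the $k$th block, put

$$\hat\mu=\hat\mu_1*\dots*\hat\mu_K.\tag{1.2}$$

We call $\mathrm P(\hat\mu)$ the *recombined problem*. In the basic case its scenarios are all pairs $(z^i,A^j)$, whereas the SAA uses only the pairs $(z^i,A^i)$.

The following example shows what is at stake:

$$\min\{\tfrac12x^2+\mathbb E\lceil z-Ax\rceil:\ 1\le x\le2\},\tag{1.3}$$

with $z$ and $A$ independent and uniform on $[0,1]$ and $[1,2]$, respectively. Here $Q(x,\mu)=1-\frac32x$ and $\Delta(x)=\frac12(x-\frac32)^2$. We shall see that the expected gap of the SAA has order $n^{-2/3}$, while that of the recombined problem is $O(1/n)$. Now replace $A$ by its mean $\frac32$. The objective stays the same, but no method can then improve on $n^{-2/3}$ uniformly over small perturbations of the distribution of $z$. Thus a random technology matrix of unknown distribution can make the problem statistically easier than a known deterministic one.

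The reason is that the sampling noise of one block is smoothed by the other blocks. A single block with a suitable density makes $Q(\cdot,\mu)$ Lipschitz continuous. Two such blocks make the leading part of the sampling error Lipschitz continuous as well. Under the standard assumptions (A1), (A2) and the moment condition (A3) below, we prove the following.

1. Suppose that, near the solution, every jump direction of $\Phi$ is smoothed by two different blocks, with orders $\theta_1,\theta_2$ in the sense of (A4). Then the expected gap of the recombined problem is $O(n^{-2/(4-\theta_1-\theta_2)})$. This holds under quadratic growth, which is automatic for almost every $c$, and it holds on average over $c$ (Theorem 4.2). Zero, one and two blocks of order one give $n^{-1/2}$, $n^{-2/3}$ and $n^{-1}$.
2. In the last case, $n^{3/2}$ randomly recombined scenarios suffice. Under a differentiability condition, the solutions of $\mathrm P(\hat\mu)$ are asymptotically normal for almost every $c$ (Proposition 4.4).
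3. The exponents cannot be improved in the local minimax sense (Examples 5.5 and 5.6). If $A$ is bounded, recombination matches the local minimax gap at every instance, up to logarithmic terms and with no condition of regularity (Theorem 5.1).

Continuity of $Q$ and qualitative stability of $\mathrm P(\mu)$ were established by Schultz [20]. His Example 3.10, built from Hölder continuous distribution functions, rules out a general Hölder estimate in the Wasserstein distance. Quantitative results in terms of discrepancies followed in [18,19,21], and limit theorems for optimal values in [9]; see also [1]. These results control the uniform sampling error of the objective, which is of order $n^{-1/2}$ at best. Under quadratic growth this yields $n^{-1/4}$ for solutions, compared with $n^{-1/2}$ for Lipschitz integrands [22].

Several ideas used here have a history. The cube-root behaviour of minimizers of discontinuous sample averages is due to Kim and Pollard [14], and we regard the cases with $\theta_2=0$ as a baseline. That averaging over pairs can restore the rate $n^{-1/2}$ is known from Sherman's analysis of rank correlation [23] and from density estimation for sums [11]. The use of Hoeffding projections to obtain fast rates appears in [4]. Products of empirical measures are studied in [13,15]; the sample bounds in [13] correspond to a gap of order $n^{-1/2}$. Smoothness of low-order ANOVA terms of mixed-integer integrands is exploited for quasi-Monte Carlo integration in [16]. To our knowledge, the results for $\theta_2>0$, their sharpness, and the instance-wise bound are new for integer recourse.

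Section 2 provides facts on $\Phi$ and on empirical processes. In Section 3 we estimate the local fluctuations of $Q(\cdot,\hat\mu)-Q(\cdot,\mu)$. Section 4 derives the rates for solutions and optimal values, and Section 5 proves their optimality. Conclusions follow.

## 2. Prerequisites

The second stage is assumed to be dual feasible and to have complete recourse.

**(A1)** Some $u\in\mathbb R^s$ satisfies $W^{\mathrm T}u\le q$ and $W'^{\mathrm T}u\le q'$.

**(A2)** The program (1.1) is feasible for every $b\in\mathbb R^s$.

Then $\Phi$ is finite and lower semicontinuous, and so is $Q(\cdot,\nu)$ for every $\nu$ with a finite first moment [20, Proposition 3.1]. In particular, all first-stage problems considered below have solutions.

By rationality, there is a finite, possibly empty, set $D$ of nonzero vectors with

$$W'(\mathbb R_+^{s'})=\{b:\ d^{\mathrm T}b\ge0\text{ for all }d\in D\},\qquad W^{\mathrm T}d\in\mathbb Z^{\bar s}\quad(d\in D).$$

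We call its elements the *jump directions* and put $[b]=(\lfloor d^{\mathrm T}b\rfloor)_{d\in D}$. The first proposition restates known structure [2,20] in the form we need.

**Proposition 2.1.** *Assume* (A1), (A2). *There are $\alpha,\beta\ge1$ such that, for all $b,b'$,*

$$|\Phi(b)-\Phi(b')|\le\alpha\|b-b'\|+\beta\,\mathbf 1\{[b]\ne[b']\}.$$

**Proof.** The bound $\alpha\|b-b'\|+\beta$ is [2, Theorem 2.1]. The linear programming value $\Phi'(t)=\min\{q'^{\mathrm T}y':W'y'=t,\ y'\ge0\}$ is Lipschitz continuous on $W'(\mathbb R_+^{s'})$, and

$$\Phi(b)=\inf\{q^{\mathrm T}y+\Phi'(b-Wy):\ y\in\mathbb Z_+^{\bar s},\ d^{\mathrm T}Wy\le\lfloor d^{\mathrm T}b\rfloor\ (d\in D)\}.$$

If $[b]=[b']$, the two infima are taken over the same set, which gives the Lipschitz estimate. □

**Proposition 2.2.** *Assume* (A1), (A2), *and let $\Phi$ be discontinuous. Then there are $\eta>0$, $d\in D$ and a ball centred on a hyperplane $\{d^{\mathrm T}b=j\}$, $j\in\mathbb Z$, such that $|\Phi(b)-\Phi(b')|\ge\eta$ whenever $b,b'$ lie in the ball, strictly on different sides of the hyperplane.*

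**Proof.** The hyperplanes $\{d^{\mathrm T}b=j\}$ form a locally finite arrangement, and $\Phi$ is $\alpha$-Lipschitz on each open cell. At a point lying on just one hyperplane, $\Phi$ therefore has two one-sided limits. It suffices to find such a point where they differ.

Suppose they always agree. Following segments that avoid the intersections of hyperplanes, we see that $\Phi$ is $\alpha$-Lipschitz on the whole complement of the arrangement. By (A2), countably many translates of $W'(\mathbb R_+^{s'})$ cover $\mathbb R^s$, so this cone has an interior point $b_0$. For any $b$ and small $t>0$, the point $b+tb_0$ lies outside the arrangement and $[b+tb_0]=[b]$. Letting $t\downarrow0$ shows that $\Phi$ is Lipschitz on $\mathbb R^s$, a contradiction. □

We turn to empirical processes. All function classes below are jointly Borel in the argument and a Euclidean parameter, so the suprema that occur are universally measurable. The norm of $L^p(\pi)$ is denoted by $\|\cdot\|_{\pi,p}$, and that of a random variable by $\|\cdot\|_p$.

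Let $\mathcal G$ be a class with envelope $G$, that is, $|g|\le G$ for all $g\in\mathcal G$. It is called *Euclidean*, with constants $a,a'$, if the following holds for every probability measure $\pi$ and $0<\varepsilon\le1$: a subset whose members have mutual $L^2(\pi)$ distances greater than $\varepsilon\|G\|_{\pi,2}$ has at most $(a/\varepsilon)^{a'}$ elements. By $\mathcal N_{[\,]}(u)$ we denote the least number of brackets of $L^2(\pi)$ width at most $u$ that cover $\mathcal G$.

**Proposition 2.3.** *Let $\pi_n$ be the empirical measure of $n$ independent observations from $\pi$, and let $X=\sqrt n\,\sup_{g\in\mathcal G}|\int g\,\mathrm d(\pi_n-\pi)|$. The following estimates hold with constants $L$ depending at most on $a,a'$ and, in* (iv), *on $G$.*

(i) [24, Theorem 2.14.2] $\ \mathbb EX\le L\int_0^{\|G\|_{\pi,2}}(1+\log\mathcal N_{[\,]}(u))^{1/2}\,\mathrm du$.

(ii) [24, Theorem 2.14.1] *If $\mathcal G$ is Euclidean, then $\mathbb EX\le L\|G\|_{\pi,2}$.*

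(iii) [24, Theorem 2.14.5] $\ \|X\|_3\le L(\mathbb EX+n^{-1/6}\|G\|_{\pi,3})$.

(iv) [12, Corollary 3.5.8 and Theorem 3.3.9] *Let $\mathcal G$ be Euclidean with constant envelope. Let its members have mean zero and variance at most $\sigma^2$, where $\sigma\ge n^{-1/2}$ and $n\ge2$. Then $X\le L(\sigma\sqrt{\log n}+n^{-1/2}\log n)$ with probability at least $1-n^{-2}$.*

(v) [5, Section 5.1], [17] *Let $\mathcal T$ be a bounded set of $n\times n$ matrices containing $0$, with packing numbers $\mathcal N(u)$ in the Frobenius norm. For independent random signs $\epsilon_i,\epsilon'_j$,*

$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_{i,j}\epsilon_i\epsilon'_jt_{ij}\Big|\le L\int_0^{\operatorname{diam}\mathcal T}\log(1+\mathcal N(u))\,\mathrm du.$$

## 3. Fluctuations of the expected recourse function

Put $w_k=1+\|A_k\|$, where the matrix norm is induced by the Euclidean norm. We impose a moment condition.

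**(A3)** $\mathbb E\|z_k\|<\infty$ and $\mathbb Ew_k^3\le M<\infty$ for all $k$.

We say that block $k$ has *order $\theta\in[0,1]$ at $(x,d)$* if

$$\mathbb E\big[w_k^2\,\mathbf 1\{\operatorname{dist}(d^{\mathrm T}(z_k-A_kx)+t,\mathbb Z)\le\delta w_k\}\big]\le M\delta^\theta\qquad(t\in\mathbb R,\ \delta>0).\tag{3.1}$$

Every block has order $0$. For bounded $A_k$, and up to the value of $M$, condition (3.1) says that the law of $d^{\mathrm T}(z_k-A_kx)$ modulo one gives mass $O(\delta^\theta)$ to arcs of length $\delta$.

The last assumption refers to a closed set $V\subset C$, a radius $r_0>0$ and numbers $0\le\theta_2\le\theta_1\le1$.

**(A4)** For every $d\in D$ and every $x\in C$ with $\operatorname{dist}(x,V)\le r_0$, some block has order $\theta_1$ at $(x,d)$. If $\theta_2>0$, a different block has order $\theta_2$ at $(x,d)$.

The blocks may vary with $(x,d)$. For $\theta_1=\theta_2=0$ the assumption is void. We write

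$$\kappa=\theta_1+\theta_2,\qquad R=1+\operatorname{diam}C.$$

From now on, $L$ denotes constants that may change from line to line. Unless stated otherwise, they depend only on $\alpha,\beta,D,m,K,R,M,r_0,\theta_1,\theta_2$. In particular, they do not depend on $c$, $f$ or the sample size.

**Remark 3.1.** Put $Y=d^{\mathrm T}(z_k-A_kx)$. Each of the following conditions gives order one. The constant $M$ is uniform in $x\in C$ if the stated bound is uniform.

(a) $A_k$ is bounded and $Y$ has a density bounded by a multiple of $(1+|y|)^{-2}$. Indeed, $Y$ modulo one then has a bounded density.

(b) $\xi_k$ is normal and $\operatorname{Var}Y$ is bounded away from zero. Regression on $Y$ gives $w_k\le\text{const}\cdot(1+\|A'\|)(1+|Y|)$, where $A'$ is independent of $Y$ and has uniformly bounded moments. Condition on $A'$, estimate (3.1) separately on the events $j\le Y<j+1$, and sum over $j\in\mathbb Z$.

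Consequently, if $z$ and $A$ are independent, each nondegenerate normal or with a bounded density of compact support, then (A4) holds with $\kappa=2$ for every closed $V$ not containing $0$. The same is true for deterministic $z$ and independent columns of $A$ with such distributions, provided that each point of $V$ has at least two nonzero components.

Fix a reference point $x^*\in C$ and put

$$C(r)=\{x\in C:\|x-x^*\|\le r\},\qquad h_x(z,A)=\Phi(z-Ax)-\Phi(z-Ax^*).$$

Let $\mathcal E_{x,\delta}$ be the set of $(z,A)$ such that $\operatorname{dist}(d^{\mathrm T}(z-Ax),\mathbb Z)\le\delta\|d\|\|A\|$ for some $d\in D$. Proposition 2.1 yields

$$|h_{x'}-h_x|\le H_{x,\delta}:=\alpha\delta\|A\|+\beta\mathbf 1_{\mathcal E_{x,\delta}}\qquad\text{if }\|x'-x\|\le\delta.\tag{3.2}$$

For unbounded $A$, the number of jumps of $x\mapsto h_x(z,A)$ on $C$ is unbounded as well. The next result shows that the envelope in (3.2) compensates for this. Its proof adapts Dudley's random sampling argument [8].

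**Proposition 3.2.** *Assume* (A1), (A2). *The class $\{h_x:x\in C(r)\}$ with envelope $H=H_{x^*,r}$ is Euclidean, with constants depending only on $m,\beta,D$.*

**Proof.** Let $0<\|H\|_{\pi,2}<\infty$, the other cases being trivial. Consider parameters whose functions have mutual distances greater than $\varepsilon\|H\|_{\pi,2}$. Cover $C(r)$ by at most $(9/\varepsilon)^m$ sets of diameter at most $\varepsilon r/2$, and suppose that one of them contains $p\ge2$ of the parameters. For any two of these, $x$ and $x'$, Proposition 2.1 gives

$$\pi\{[z-Ax]\ne[z-Ax']\}>\eta:=\varepsilon^2\|H\|_{\pi,2}^2/(4\beta^2).$$

In particular $\eta<1$. Draw $n_0=\lceil(2\log p+1)/\eta\rceil\le5\eta^{-1}\log p$ independent points from $\pi$. The probability that some pair of parameters has equal integer parts at all these points is at most $\frac12p^2e^{-\eta n_0}<\frac12$.

A point $(z,A)$ defines the hyperplanes $\{x:d^{\mathrm T}(z-Ax)=j\}$, where $j\in\mathbb Z$, $d\in D$ and $A^{\mathrm T}d\ne0$. The number of them that meet the ball of radius $r$ around $x^*$ is at most

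$$\mathbf 1_{\mathcal E_{x^*,r}}\sum_{d\in D}(1+2r\|d\|\|A\|)\le LH^2.$$

By Markov's inequality, with probability at least $\frac12$ the total number $\ell$ of such hyperplanes is at most $2Ln_0\|H\|_{\pi,2}^2$.

Hence there is a sample with $\ell\le L\varepsilon^{-2}\log p$ for which the $p$ parameters lie in different faces of the arrangement. An arrangement of $\ell$ hyperplanes in $\mathbb R^m$ has at most $(2\ell+1)^m$ faces, so $p\le(L\varepsilon^{-2}\log p)^m$. Since $\log p\le2mp^{1/(2m)}$, we get $p\le(L/\varepsilon)^{4m}$. Altogether there are at most $(L/\varepsilon)^{5m}$ parameters. □

Now we integrate out all blocks but one, and define

$$g_{k,x}(\xi_k)=\mathbb E[h_x(z,A)\mid\xi_k],\qquad G_{k,x,\delta}(\xi_k)=\mathbb E[H_{x,\delta}(z,A)\mid\xi_k].$$

The second block in (A4) takes effect in the following estimate.

**Proposition 3.3.** *Assume* (A1)–(A4). *Let $x\in C$, $\operatorname{dist}(x,V)\le r_0$ and $0<\delta\le R$. Then, for $p=1,2,3$ and all $k$,*

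$$\mathbb EH_{x,\delta}^p\le L\delta^{\theta_1},\qquad \mathbb EG_{k,x,\delta}^p\le L\delta^{\theta_1+(p-1)\theta_2}.$$

*If $\kappa=2$, then also $G_{k,x,\delta}\le L\delta w_k$.*

**Proof.** The term $\alpha\delta\|A\|$ satisfies all the estimates, because $\mathbb E[\|A\|\mid\xi_k]\le Lw_k$. It remains to treat, for fixed $d\in D$, the event

$$\mathcal E=\{\operatorname{dist}(d^{\mathrm T}(z-Ax),\mathbb Z)\le\delta\|d\|\|A\|\}$$

and the conditional probabilities $P_k=\Pr(\mathcal E\mid\xi_k)$.

Let block $l$ have order $\theta$ at $(x,d)$. Since $\|A\|\le\prod_jw_j$, independence and (3.1) give

$$\mathbb E[w_l^2\mathbf 1_{\mathcal E}\mid\xi_j,\ j\ne l]\le L\delta^\theta\prod_{j\ne l}w_j.$$

Consequently,

$$\mathbb E[w_l^2\mathbf 1_{\mathcal E}]\le L\delta^\theta,\qquad P_k\le L\delta^\theta w_k\quad(k\ne l).\tag{3.3}$$

Choose $l$ of order $\theta_1$. Then $\Pr(\mathcal E)\le L\delta^{\theta_1}$, and $\mathbb EP_k^p\le L\delta^{p\theta_1}$ for $k\ne l$. For $k=l$, apply (3.3) to the other block in (A4). This gives $P_l\le L\delta^{\theta_2}w_l$, which is trivially true if $\theta_2=0$. Therefore

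$$\mathbb EP_l^p\le L\delta^{(p-1)\theta_2}\,\mathbb E[w_l^2P_l]=L\delta^{(p-1)\theta_2}\,\mathbb E[w_l^2\mathbf 1_{\mathcal E}]\le L\delta^{\theta_1+(p-1)\theta_2}.$$

The pointwise bounds on the $P_k$ also prove the last assertion. □

Write $\Lambda_k=\hat\mu_k-\mu_k$, and split the sampling error into its linear part and a remainder:

$$\int h_x\,\mathrm d(\hat\mu-\mu)=S(x)+T(x),\qquad S(x)=\sum_{k=1}^K\int g_{k,x}\,\mathrm d\Lambda_k.\tag{3.4}$$

**Proposition 3.4.** *Assume* (A1)–(A4) *and let $x^*\in V$. Then*

$$\mathbb E\sup_{C(r)}|T|\le Lr^{\theta_1/2}n^{-1}\qquad(r>0),\tag{3.5}$$

$$\Big\|\sup_{C(r)}|S|\Big\|_3\le Lr^{\kappa/2}n^{-1/2}\qquad(r\ge1/n).\tag{3.6}$$

**Proof.** We may assume $r\le R$. Put $H=H_{x^*,r}$. Replacing the factors of (1.2) one at a time, and then repeating this step in each resulting term, we obtain

$$T(x)=\sum_{k<l}\int h_x\,\mathrm d(\Lambda_k*\Lambda_l*\pi_{kl}).$$

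Here $\pi_{kl}$ is the convolution of the $\mu_j$ with $j<l$, $j\ne k$, and the $\hat\mu_j$ with $j>l$. It is independent of $(\Lambda_k,\Lambda_l)$, and its mean is the law of $\sum_{j\ne k,l}\xi_j$.

Fix a value $\zeta$ of this sum. Symmetrization in the $k$th and then in the $l$th sample gives

$$\mathbb E\sup_{x\in C(r)}\Big|\int h_x(\cdot+\zeta)\,\mathrm d(\Lambda_k*\Lambda_l)\Big|\le\frac4{n^2}\,\mathbb E\sup_{x\in C(r)}\Big|\sum_{i,j}\epsilon_i\epsilon'_j\,h_x(\xi_k^i+\xi_l^j+\zeta)\Big|.$$

Condition on the samples, and let $\pi$ be the empirical measure of the $n^2$ arguments on the right. The Frobenius distance between two coefficient matrices is $n$ times the $L^2(\pi)$ distance of the functions, and $h_{x^*}=0$. By Propositions 2.3(v) and 3.2, the right-hand side is at most

$$Ln^{-1}\,\mathbb E\|H\|_{\pi,2}\le Ln^{-1}\big(\mathbb EH(\xi_k+\xi_l+\zeta)^2\big)^{1/2}.$$

Integration over $\zeta$ and Jensen's inequality yield $\mathbb E\sup_{C(r)}|T|\le Ln^{-1}\|H\|_{\mu,2}$. Now (3.5) follows from Proposition 3.3.

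For (3.6), put $X_k=\sqrt n\,\sup_{x\in C(r)}|\int g_{k,x}\,\mathrm d\Lambda_k|$. We first show that

$$\mathbb EX_k\le Lr^{\kappa/2}.\tag{3.7}$$

Fix the sum of the other blocks, apply Propositions 2.3(ii) and 3.2, and integrate as above. This gives $\mathbb EX_k\le L\|H\|_{\mu,2}\le L$, which proves (3.7) if $\kappa=0$ or $r>r_0$.

Otherwise, for $0<\varepsilon\le1$, take an $\varepsilon r$-net of at most $(3/\varepsilon)^m$ points $x_j\in C(r)$. By (3.2), the brackets $g_{k,x_j}\pm G_{k,x_j,\varepsilon r}$ cover the class $\{g_{k,x}:x\in C(r)\}$. By Proposition 3.3, their width is at most $L(\varepsilon r)^{\kappa/2}$, and the envelope $G_{k,x^*,r}$ has $L^2$ norm at most $Lr^{\kappa/2}$. Thus Proposition 2.3(i) gives (3.7).

Finally, Propositions 2.3(iii) and 3.3 imply

$$\|X_k\|_3\le L\big(r^{\kappa/2}+n^{-1/6}r^{(\theta_1+2\theta_2)/3}\big)=Lr^{\kappa/2}\big(1+(nr^{\theta_1-\theta_2})^{-1/6}\big),$$

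and $nr^{\theta_1-\theta_2}\ge1$ for $r\ge1/n$. □

The measure $\hat\mu$ has up to $n^K$ atoms. To obtain a smaller problem, draw $N$ scenarios independently from $\hat\mu$ and let $\hat\mu^N$ be their empirical measure. No new observations are needed for this. We put $\hat\mu^\infty=\hat\mu$.

**Proposition 3.5.** *Assume* (A1)–(A4) *and let $x^*\in V$. For $r\ge\max\{1/n,1/N\}$,*

$$\Big\|\sup_{x\in C(r)}\Big|\int h_x\,\mathrm d(\hat\mu^N-\hat\mu)\Big|\Big\|_3\le Lr^{\theta_1/2}N^{-1/2}.$$

**Proof.** Let $r\le R$, $H=H_{x^*,r}$ and $\mathcal E=\mathcal E_{x^*,r}$. Given the observations, Propositions 2.3(ii), (iii) and 3.2 bound the conditional $L^3$ norm by

$$LN^{-1/2}\big(r\,\big\|\|A\|\big\|_{\hat\mu,3}+\hat\mu(\mathcal E)^{1/2}+N^{-1/6}\|H\|_{\hat\mu,3}\big).$$

Since $\hat\mu$ has mean $\mu$, the first and third terms in parentheses have $L^3$ norms at most $Lr$ and $LN^{-1/6}r^{\theta_1/3}$. Both are at most $Lr^{\theta_1/2}$.

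Shifting the sample indices of the blocks cyclically represents $\hat\mu$ as an average of empirical measures, each of $n$ independent observations from $\mu$. Hence $\mathbb E\hat\mu(\mathcal E)^2\le\mu(\mathcal E)^2+\mu(\mathcal E)/n\le Lr^{2\theta_1}$, which settles the second term. □

## 4. Stability

Let $\hat x$ be any measurable selection of optimal solutions to $\mathrm P(\hat\mu^N)$, where $1\le N\le\infty$. Put

$$\rho=\max\{n^{-1/(4-\kappa)},\,N^{-1/(4-\theta_1)}\}.$$

Along with the gap $\Delta(\hat x)$ we estimate the apparent gain $O=F(x^*,\hat\mu^N)-F(\hat x,\hat\mu^N)\ge0$. If $x^*$ solves $\mathrm P(\mu)$, then $\mathbb EO=\varphi(\mu)-\mathbb E\varphi(\hat\mu^N)$ is the bias of the optimal value. The shape of the objective enters only through

$$\psi(t)=\sup_{x\in C}\{t\|x-x^*\|-\Delta(x)\}\ge0\qquad(t>0).$$

**Proposition 4.1.** *Assume* (A1)–(A4). *For every $x^*\in V$,*

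$$\mathbb E[\Delta(\hat x)+O]\le2\Delta(x^*)+L\Big(\rho^2+\sum_{i\ge0}8^{-i}\psi(2^{i+1}\rho)\Big).$$

**Proof.** Let $Z(r)$ be the sum of the suprema in (3.6) and Proposition 3.5, and let $Y=\sup_C|T|$. By the choice of $\rho$,

$$\mathbb EY\le L/n\le L\rho^2,\qquad\|Z(r)\|_3\le L\rho r\quad(r\ge\rho).$$

We have $\Delta(\hat x)+O=\Delta(x^*)-\int h_{\hat x}\,\mathrm d(\hat\mu^N-\mu)$. Doubling this identity and subtracting $\Delta(\hat x)$ gives

$$\Delta(\hat x)+2O\le2\Delta(x^*)+2Y+\big\{2Z(\|\hat x-x^*\|)-\Delta(\hat x)\big\}.\tag{4.1}$$

If $\hat x\in C(\rho)$, the term in braces is at most $2Z(\rho)$, whose mean is at most $L\rho^2$.

For $j\ge1$ put $C_j=C(2^j\rho)\setminus C(2^{j-1}\rho)$ and

$$\psi_j(t)=\sup_{x\in C_j}(t\|x-x^*\|-\Delta(x))^+,$$

with value $0$ if $C_j$ is empty. Let $I_j$ be the least integer $i\ge0$ with $4Z(2^j\rho)\le2^{i+j}\rho^2$. Markov's inequality gives $\Pr(I_j=i)\le L8^{-i}$. If $\hat x\in C_j$, the term in braces is at most $\psi_j(2^{I_j}\rho)$. Its mean is therefore at most

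$$L\rho^2+L\sum_{i\ge0}8^{-i}\sum_{j\ge1}\psi_j(2^i\rho).$$

It remains to show that $\sum_j\psi_j(t)\le4\psi(2t)$. Let $J$ be the largest index with $\psi_J(t)>0$, if there is one, and choose $y\in C_J$ with $\Delta(y)<t\|y-x^*\|$. Since $\Delta\ge0$,

$$\sum_j\psi_j(t)\le\sum_{j\le J}t2^j\rho\le4t\|y-x^*\|\le4\big(2t\|y-x^*\|-\Delta(y)\big)\le4\psi(2t).\qquad□$$

We say that *quadratic growth* holds at $x^*$ if $x^*$ solves $\mathrm P(\mu)$ and, for some $\gamma>0$,

$$\Delta(x)\ge\gamma\|x-x^*\|^2\qquad(x\in C).\tag{4.2}$$

This is hard to verify for integer recourse. Parts (ii) and (iii) of the main theorem do not assume it. Part (ii) is a known type of consequence of Alexandrov's theorem (cf. [6]). In (iii), $\hat x$ is chosen jointly measurable in $c$ and the sample.

**Theorem 4.2.** *Assume* (A1)–(A4).

(i) *If quadratic growth holds at some $x^*\in V$, then each of the quantities*

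$$\mathbb E\Delta(\hat x),\qquad\gamma\,\mathbb E\|\hat x-x^*\|^2,\qquad\varphi(\mu)-\mathbb E\varphi(\hat\mu^N)$$

*lies between $0$ and $L(1+\gamma^{-1})\big(n^{-2/(4-\kappa)}+N^{-2/(4-\theta_1)}\big)$.*

(ii) *For Lebesgue-almost every $c$, the problem $\mathrm P(\mu)$ has a unique solution $x_c$, and quadratic growth holds there.*

(iii) *For every axis-parallel unit cube $U\subset\mathbb R^m$,*

$$\int_{\{c\in U:\ x_c\in V\}}\mathbb E\Delta(\hat x)\,\mathrm dc\le L\big(n^{-2/(4-\kappa)}+N^{-2/(4-\theta_1)}\big).$$

**Proof.** Condition (4.2) implies $\psi(t)\le t^2/(4\gamma)$, so (i) follows from Proposition 4.1.

Let $v(c)$ be the optimal value of $\mathrm P(\mu)$ as a function of $c$. It is finite and concave, and every optimal solution is a supergradient. At points of differentiability, the solution is therefore unique and equals $x_c=\nabla v(c)$. Take $x^*=x_c$, write $\psi_c$ for $\psi$, and put $\tau=t\sqrt m$. For each coordinate $i$ and each sign,

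$$\sup_{x\in C}\{\mp\tau(x-x_c)_i-\Delta(x)\}=v(c)\pm\tau(x_c)_i-v(c\pm\tau e_i)\ge0.$$

Since $t\|x-x_c\|\le\tau\max_i|(x-x_c)_i|$, summation gives

$$\psi_c(t)\le\sum_{i=1}^m\big(2v(c)-v(c+\tau e_i)-v(c-\tau e_i)\big).\tag{4.3}$$

By Alexandrov's theorem [10, Section 6.4], $v$ has a second-order Taylor expansion at almost every $c$. At such a point, (4.3) and the bound $\psi_c(t)\le Rt$ yield a $\Gamma>0$ with $\psi_c(t)\le\Gamma t^2$ for all $t>0$. The choice $t=\|x-x_c\|/(2\Gamma)$ gives (4.2) with $\gamma=1/(4\Gamma)$. This proves (ii).

Along a line parallel to $e_i$, the slope of $v$ decreases by at most $R$ in total. The integral of the $i$th term of (4.3) over that line is thus at most $R\tau^2$. Hence $\int_U\psi_c(t)\,\mathrm dc\le m^2Rt^2$, and (iii) follows by integrating Proposition 4.1. □

In the basic case, the assumptions reduce to conditions on the two marginal distributions.

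**Corollary 4.3.** *Assume* (A1), (A2). *Let $z$ and $A$ be independent, each nondegenerate normal or with a bounded density of compact support. Use the blocks $(z,0)$ and $(0,A)$, and let $n^{3/2}\le N\le\infty$. Then, for almost every $c$,*

$$\mathbb E\Delta(\hat x)+\mathbb E\|\hat x-x_c\|^2+|\varphi(\mu)-\mathbb E\varphi(\hat\mu^N)|=O(1/n).$$

**Proof.** If $x_c\ne0$, apply Remark 3.1 and Theorem 4.2 with $V=\{x_c\}$ and $\kappa=2$.

The set of $c$ for which $0$ is optimal is convex, so its boundary is a null set. At its interior points, $\Delta(x)\ge\gamma\|x\|$ on $C$ for some $\gamma>0$. Take $x^*=0$, $V=\{0\}$, $\theta_1=1$ and $\theta_2=0$. Propositions 3.4 and 3.5 give $\|Z(r)\|_3\le L(r/n)^{1/2}$ for $r\ge1/n$. The term in braces in (4.1) is at most

$$2Z(1/n)+\sum_{j\ge1}\big(2Z(2^j/n)-\gamma2^{j-1}/n\big)^+.$$

As $(a-b)^+\le a^3/b^2$ for $a\ge0$ and $b>0$, its mean is at most $Ln^{-1}(1+\gamma^{-2}\sum_j2^{-j/2})$. Together with $\mathbb EY\le L/n$ and $\|\hat x\|^2\le R\Delta(\hat x)/\gamma$, this proves the assertion. □

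The classical limit law for solutions is recovered as well.

**Proposition 4.4.** *Let $c$ be a point at which $v$ has a second-order Taylor expansion. Assume* (A1)–(A4) *with $V=\{x_c\}$ and $\kappa=2$, and let $N=\infty$. Suppose that, for each $k$, the function $x\mapsto g_{k,x}(\xi_k)$ is almost surely differentiable at $x_c$, with gradient $\dot g_k(\xi_k)$. Then $\sqrt n(\hat x-x_c)$ converges in distribution to a centred normal vector with covariance matrix*

$$\nabla^2v(c)\,\Sigma\,\nabla^2v(c),\qquad\Sigma=\sum_k\operatorname{Cov}\dot g_k(\xi_k).$$

**Proof.** Take $x^*=x_c$. By Proposition 3.3, $\|\dot g_k\|\le Lw_k$, and $g_{k,x}$ is Lipschitz in $x\in C(r_0)$ with constant $Lw_k$. For $r\le r_0$, the functions $g_{k,x}-\dot g_k^{\mathrm T}(x-x_c)$, $x\in C(r)$, are thus covered by $(3/\varepsilon)^m$ brackets of width $L\varepsilon r$. By dominated convergence, they have an envelope of $L^2$ norm $o(r)$. The integral in Proposition 2.3(i) is therefore $o(r)$.

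Combining this with (3.5), we obtain, uniformly on $C(b/\sqrt n)$ for each fixed $b$,

$$\int h_x\,\mathrm d(\hat\mu-\mu)=n^{-1/2}\zeta_n^{\mathrm T}(x-x_c)+o_P(1/n),\qquad\zeta_n=\sqrt n\sum_k\int\dot g_k\,\mathrm d\Lambda_k.$$

The vectors $\zeta_n$ converge in distribution to $N(0,\Sigma)$.

Put $c_n=c+\zeta_n/\sqrt n$. By quadratic growth and Theorem 4.2, both $\hat x$ and the solutions of $\mathrm P(\mu)$ with cost vector $c_n$ lie within $O_P(n^{-1/2})$ of $x_c$. Comparing them shows that $\hat x$ solves the latter problem up to $o_P(1/n)$. Hence, for every fixed $u\in\mathbb R^m$,

$$v(c_n+u/\sqrt n)\le v(c_n)+u^{\mathrm T}\hat x/\sqrt n+o_P(1/n).$$

The expansion of $v$ at $c$ turns this into

$$\tfrac12u^{\mathrm T}\nabla^2v(c)u\le u^{\mathrm T}\big(\sqrt n(\hat x-x_c)-\nabla^2v(c)\zeta_n\big)+o_P(1).$$

Taking $u=\pm\varepsilon e_i$ with arbitrarily small $\varepsilon$ gives $\sqrt n(\hat x-x_c)=\nabla^2v(c)\zeta_n+o_P(1)$. □

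The differentiability assumption holds, for instance, if $z$ and $A$ are independent and nondegenerate normal and $x_c\ne0$. Up to a term not depending on $x$, each $g_{k,x}$ is then the integral of $\Phi$ against a normal density whose parameters depend smoothly on $x$.

## 5. Optimality of the rates

In this section $N=\infty$, and $x^*$ is a fixed solution of $\mathrm P(\mu)$. A method tailored to a single distribution can simply return $x^*$. Following the local minimax approach (cf. [3,7]), we therefore test methods on distributions that are hard to distinguish from $\mu$.

Let $\mathcal U_n$ consist of the families of independent blocks with distributions $\nu_k=(1+u_k)\mu_k$, where

$$\int u_k\,\mathrm d\mu_k=0,\qquad|u_k|\le\tfrac12,\qquad\sum_k\|u_k\|_{\mu_k,2}^2\le1/n.$$

Write $\nu=\nu_1*\dots*\nu_K$, and let $\Delta_\nu$ be the optimality gap in $\mathrm P(\nu)$. The *local minimax gap* is

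$$\mathcal R_n(\mu)=\inf_{\tilde x}\ \sup_{\mathcal U_n}\ \mathbb E_\nu\Delta_\nu(\tilde x).$$

The infimum extends over all $C$-valued measurable functions of $n$ observations of the blocks. These functions may be designed with full knowledge of $\mu_1,\dots,\mu_K$.

We shall compare $\mathcal R_n(\mu)$ with the modulus

$$\omega(t)=\sup_{x\in C}\{t\sigma(x)-\Delta(x)\},\qquad\sigma(x)^2=\sum_k\operatorname{Var}g_{k,x}(\xi_k).$$

The link is the following expansion. If $\sum_k\|u_k\|_{\mu_k,2}^2=t^2\le1$, then

$$\Big|\int h_x\,\mathrm d(\nu-\mu)-\sum_k\int g_{k,x}u_k\,\mathrm d\mu_k\Big|\le t^2\|h_x\|_{\mu,2}.\tag{5.1}$$

To see this, expand $\prod_k(1+u_k(\xi_k))$. The products over different sets of indices are orthogonal. Those with at least two factors have total squared norm at most $e^{t^2}-1-t^2\le t^4$, and (5.1) follows from the Cauchy–Schwarz inequality.

**Theorem 5.1.** *Assume* (A1)–(A3) *and let $A$ be bounded. There are constants $B,L_1,L_2$, depending only on $\alpha,\beta,D,m,K,R,M$ and the bound on $A$, such that, for $n\ge2$,*

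$$\mathbb E\Delta(\hat x)\le\omega\big(L_1\sqrt{\log n/n}\big)+L_2\log n/n,\tag{5.2}$$

*and, for $n\ge1$,*

$$\omega\big(1/(3\sqrt n)\big)\le4\mathcal R_n(\mu)+B/n.\tag{5.3}$$

*Consequently, if $n'=\lfloor n/(9L_1^2\log n)\rfloor\ge1$, then*

$$\mathbb E\Delta(\hat x)\le4\mathcal R_{n'}(\mu)+(L_2+18BL_1^2)\log n/n.$$

**Proof.** We work on the supports of the measures. Let $B$ bound $H_{x^*,R}$, and put $\tilde g_{k,x}=g_{k,x}-\int h_x\,\mathrm d\mu$, so that $|\tilde g_{k,x}|\le2B$. For a probability measure $\pi$ on the support of $\mu_k$, let $\pi'$ be the average of $\mu$ and the convolution of $\pi$ with all $\mu_j$, $j\ne k$. Jensen's inequality gives

$$\|\tilde g_{k,x}-\tilde g_{k,x'}\|_{\pi,2}\le2\|h_x-h_{x'}\|_{\pi',2}.$$

By Proposition 3.2, the class $\{\tilde g_{k,x}:x\in C\}$ is thus Euclidean with envelope $2B$.

Apply Proposition 2.3(iv) to the subclasses with $\sigma(x)\le2^j/\sqrt n$, $j\ge0$. Only $O(\log n)$ values of $j$ are needed. With probability at least $1-L/n$, we get

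$$|S(x)|\le\tfrac12L_1\sigma(x)\sqrt{\log n/n}+L\log n/n\qquad\text{for all }x\in C.$$

On the exceptional event, $|S|\le2BK$. Since $\Delta(\hat x)\le|S(\hat x)|+|T(\hat x)|$, estimate (3.5) with $\theta_1=0$ gives

$$\Delta(\hat x)\le\tfrac12L_1\sigma(\hat x)\sqrt{\log n/n}+Y',\qquad\mathbb EY'\le L\log n/n.$$

Doubling and subtracting $\Delta(\hat x)$ proves (5.2).

For (5.3), put $t=1/(3\sqrt n)$ and fix $x\in C$. If $\sigma(x)<4Bt$, then $t\sigma(x)-\Delta(x)\le B/n$. Otherwise the functions $u_k=\pm t\tilde g_{k,x}/\sigma(x)$ define two members $\nu^\pm$ of $\mathcal U_n$. For every $y\in C$,

$$\begin{aligned}\Delta_{\nu^+}(y)+\Delta_{\nu^-}(y)&\ge[F(y,\nu^+)-F(x^*,\nu^+)]+[F(y,\nu^-)-F(x^*,\nu^-)]\\&\quad-[F(x,\nu^-)-F(x^*,\nu^-)].\end{aligned}$$

Apply (5.1) to the three brackets. The linear terms cancel in the first two, and the linear term in the third is $-t\sigma(x)$. As $\Delta(y)\ge0$, we find

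$$\Delta_{\nu^+}(y)+\Delta_{\nu^-}(y)\ge t\sigma(x)-\Delta(x)-3Bt^2.\tag{5.4}$$

The $\chi^2$ divergence of either sample distribution from the unperturbed one is at most $e^{nt^2}-1$. The two sample distributions therefore have total variation distance at most $(e^{1/9}-1)^{1/2}<\frac12$. Insert $y=\tilde x$ in (5.4) and integrate with respect to their common part. The larger of the two expected gaps is at least one quarter of the right-hand side of (5.4). Taking the supremum over $x$ proves (5.3).

The last assertion follows because $\omega$ is nondecreasing. □

Theorem 5.1 applies equally to discrete, singular and continuous distributions. Next we check that the rates of Section 4 hold uniformly on $\mathcal U_n$, without logarithms.

**Proposition 5.2.** *Under the assumptions of Theorem* 4.2(i),

$$\mathcal R_n(\mu)\le\sup_{\mathcal U_n}\mathbb E_\nu\Delta_\nu(\hat x)\le L(1+\gamma^{-1})\,n^{-2/(4-\kappa)}.$$

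**Proof.** Let $x\in C$ and $r=\|x-x^*\|$. Proposition 3.3 gives $\sigma(x)\le Lr^{\kappa/2}$. By (5.1),

$$\Big|\int h_x\,\mathrm d(\nu-\mu)\Big|\le L(r^{\kappa/2}n^{-1/2}+n^{-1})\le L\rho(r+\rho)\le\tfrac12\gamma r^2+\eta,$$

where $\eta=L(1+\gamma^{-1})\rho^2$. Hence $F(x,\nu)-F(x^*,\nu)\ge\frac12\gamma r^2-\eta$. It follows that $\Delta_\nu(x^*)\le\eta$, and that the function $\psi$ belonging to $\nu$ is at most $t^2/(2\gamma)+\eta$. The perturbed blocks satisfy (A3) and (A4) with $\frac32M$ in place of $M$. Now apply Proposition 4.1 to $\nu$. □

The next result shows the cost of ignoring independence, or of not having it. Part (i) is the mechanism of [14] in the present setting.

**Proposition 5.3.** *Adopt the assumptions of Theorem* 4.2(i) *with $\theta_1=1$. Suppose that there are a unit vector $u$ and $\Gamma>0$ such that, for all small $r>0$, the point $x_r=x^*+ru$ belongs to $C$ and*

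$$\Delta(x_r)\le\Gamma r^2,\qquad\operatorname{Var}h_{x_r}(z,A)\ge r/\Gamma.\tag{5.5}$$

(i) *Every measurable selection $\bar x$ of SAA solutions satisfies $\liminf_n n^{2/3}\,\mathbb E\Delta(\bar x)>0$.*

(ii) *If $K=1$ and $A$ is bounded, then $\mathcal R_n(\mu)$ has exact order $n^{-2/3}$.*

**Proof.** (i) Let $\bar\mu$ be the ordinary empirical measure and $r=n^{-1/3}$. The variable $\int h_{x_r}\,\mathrm d(\bar\mu-\mu)$ has standard deviation at least $r^2/\sqrt\Gamma$. Since $\mathbb E|h_{x_r}|^3\le Lr$ and $nr\to\infty$, Lyapunov's central limit theorem applies to it. By (5.5), there is thus a $p>0$ such that, for large $n$,

$$\Pr\{F(x_r,\bar\mu)-F(x^*,\bar\mu)\le-r^2\}\ge2p.$$

On the other hand, Propositions 2.3(ii), 3.2 and 3.3 give

$$\mathbb E\sup_{x\in C(\varepsilon r)}\Big|\int h_x\,\mathrm d(\bar\mu-\mu)\Big|\le L(\varepsilon r/n)^{1/2}=L\sqrt\varepsilon\,r^2.$$

Choose $\varepsilon$ with $L\sqrt\varepsilon\le p$. With probability at least $1-p$, we then have $F(x,\bar\mu)-F(x^*,\bar\mu)>-r^2$ throughout $C(\varepsilon r)$. Thus, with probability at least $p$, no SAA solution lies in $C(\varepsilon r)$. By (4.2), $\mathbb E\Delta(\bar x)\ge p\gamma\varepsilon^2n^{-2/3}$.

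(ii) For $K=1$ we have $\sigma(x)^2=\operatorname{Var}h_x$. Taking $r=\varepsilon n^{-1/3}$ in (5.5) gives

$$\omega\big(1/(3\sqrt n)\big)\ge\big(\tfrac13\sqrt{\varepsilon/\Gamma}-\Gamma\varepsilon^2\big)n^{-2/3}.$$

The coefficient is positive for small $\varepsilon$. Now use (5.3) and Proposition 5.2. □

**Remark 5.4.** Given the other assumptions of Proposition 5.3, condition (5.5) holds whenever

- $\Phi$ is discontinuous;
- $x^*$ is an interior point of $C$, and $\Delta(x)=O(\|x-x^*\|^2)$;
- the conditional distribution of $z$ given $A$ almost surely has a positive continuous density;
- $\Pr(A^{\mathrm T}d\ne0)>0$ for every $d\in D$.

Indeed, take $d$ and the ball from Proposition 2.2, and choose $u$ with $\Pr(d^{\mathrm T}Au\ne0)>0$. Fix $A$ with $d^{\mathrm T}Au\ne0$. For small $r$, the points $z-Ax^*$ and $z-Ax_r$ lie in the ball, on different sides of the hyperplane, with conditional probability at least a positive multiple of $r$. Fatou's lemma gives $\liminf_{r\downarrow0}r^{-1}\mathbb Eh_{x_r}^2>0$, whereas $|\mathbb Eh_{x_r}|\le Lr$ by Proposition 3.3.

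**Example 5.5.** We verify the claims about (1.3). Here $D=\{-1\}$, $x^*=\frac32$, and both blocks have order one. Theorem 4.2 gives the gap $O(1/n)$ for the recombined problem. Applied with $K=1$, it gives $O(n^{-2/3})$ for the SAA.

Since $h_{x^*+r}$ is integer-valued with mean $-\frac32r$, its variance is at least $\frac32r-\frac94r^2$. Hence (5.5) holds, and the order $n^{-2/3}$ is exact for the SAA. The same calculation applies when $A=\frac32$ is deterministic. In that case Proposition 5.3(ii) shows that $\mathcal R_n(\mu)$ has order $n^{-2/3}$.

For random $A$ and two blocks, the order $1/n$ cannot be improved. Let $n\ge2$ and $t=1/(3\sqrt n)$. Keep the law of $z$, and give $A$ the densities $1\pm t\sqrt{12}\,(a-\frac32)$ on $[1,2]$. The optimal solutions are the means $\frac32\pm t/\sqrt{12}$. At every decision, the two gaps therefore add up to at least $t^2/12$. The argument following (5.4) gives $\mathcal R_n(\mu)\ge1/(432n)$.

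**Example 5.6.** Let $0\le\theta_2\le\theta_1\le1$ and $\kappa<2$. For each $n$ we construct an instance that satisfies the assumptions of Proposition 5.2 with constants independent of $n$, and whose local minimax gap has order $n^{-2/(4-\kappa)}$.

Take $\Phi(b)=\lceil b\rceil$, $C=[1,2]$ and $x^*=1$, and put

$$r=n^{-1/(4-\kappa)},\qquad P=\lceil r^{-\theta_2}\rceil,\qquad J=\lceil r^{\theta_2-\theta_1}\rceil,\qquad\varepsilon=r/40\le1/(10PJ).$$

Let $I$ and $I'$ be uniform on $\{0,\dots,P-1\}$ and $\{0,\dots,PJ-1\}$, let $U,U'$ be uniform on $(0,1)$, and let $\chi$ be a random sign, all independent. Define

$$A=1+I/P+\varepsilon U,\qquad z=I'/(PJ)+\varepsilon(\chi+U').$$

Up to an absolute factor, the probability that $z$ falls into an interval of length $\delta\le1$ is at most $\delta+r^{\theta_1}\min\{1,\delta/r\}\le2\delta^{\theta_1}$. The same bound with $\theta_2$ holds for $Ax$, $x\in C$. Both variables are bounded, so (A4) holds with an absolute constant $M$. Choose $c=0$ and $f(x)=(x-1)^2-Q(x,\mu)$, which is continuous because $z$ has a density. Then $\Delta(x)=(x-1)^2$.

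Now let $x=1+2\varepsilon$. We have

$$z-A=-1+(I'-JI)/(PJ)+\varepsilon(\chi+U'-U).$$

The last term has the sign of $\chi$ and modulus less than $2\varepsilon$. Passing from $x^*$ to $x$ moves it into $(-6\varepsilon,0)$. The middle term is either zero or at distance at least $10\varepsilon$ from $\mathbb Z$. Hence $h_x=-\mathbf 1\{I'=JI,\ \chi=1\}$.

Since $z$ determines $I'$ and $\chi$, the variable $\mathbb E[h_x\mid z]$ equals $-1/P$ with probability $1/(2J)$ and vanishes otherwise. Thus $\sigma(x)^2\ge1/(4JP^2)\ge r^\kappa/32$, and

$$\omega\big(1/(3\sqrt n)\big)\ge r^2/18-r^2/400\ge r^2/20.$$

By (5.3), $\mathcal R_n(\mu)\ge n^{-2/(4-\kappa)}/80-B/(4n)$. Together with Example 5.5, this shows that the exponent in Proposition 5.2 is sharp for all $\theta_1,\theta_2$.

## 6. Conclusions

For stochastic programs with complete integer recourse, the rate at which decisions can be learned depends on how many independent blocks of data smooth each jump of the second-stage value function. Under (A1)–(A4) and quadratic growth, the sharp exponent of the optimality gap is $2/(4-\theta_1-\theta_2)$ (Theorem 4.2, Examples 5.5 and 5.6). With two blocks of order one, recombination recovers the rate $1/n$ of continuous recourse, for the gap and for the bias of the optimal value. It requires no smoothing parameter, and $n^{3/2}$ scenarios suffice. Under (5.5), the sample average approximation loses a factor of order at least $n^{1/3}$ on the same observations (Proposition 5.3). For bounded technology matrices, recombination matches the local minimax gap at each instance up to logarithmic terms (Theorem 5.1).

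The division into independent blocks has to be known. We have not tracked the dependence of the constants on the dimensions, nor addressed the effort of solving the resulting finite mixed-integer programs. We leave open whether the logarithms in Theorem 5.1 can be removed.
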